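# Gradient Descent on Shallow ReLU Networks with Asymmetrical Node Scaling: Linear Convergence Requires Exponentially Small Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent on wide, shallow ReLU networks whose hidden nodes carry unequal scalings. In this model, Caron et al. (2025) proved linear convergence for gradient flow, and for gradient descent with smooth activations. They left gradient descent with ReLU open. We prove that it converges globally at a linear rate when the learning rate is exponentially small in the problem parameters, and that exponential smallness is necessary in the worst case. Specifically, we construct problems of size polynomial in $K$ on which, with constant probability, gradient descent needs more than $2^K$ steps to reach a loss that gradient flow reaches in polynomial time. This holds at every large width and for every learning rate in the usual stable range, although the neural tangent kernel stays uniformly positive definite.

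## 1 Introduction

Under the Neural Tangent Kernel (NTK) scaling, each hidden node of a wide network barely moves during training. Few nodes cross a ReLU kink, so gradient descent (GD) inherits the linear convergence of gradient flow (Jacot et al., 2018; Du et al., 2019). To combine this guarantee with feature learning, Caron et al. (2025) multiply the output of node $j\in[m]$ by $\sqrt{\lambda_{m,j}}$, where

$$\lambda_{m,j}=\frac{\gamma}{m}+(1-\gamma)\frac{\tilde\lambda_j}{\sum_{k\le m}\tilde\lambda_k},\qquad \tilde\lambda_1\ge\tilde\lambda_2\ge\dots\ge0,\qquad \sum_j\tilde\lambda_j=1. \tag{1}$$

For $\gamma\in(0,1]$ and polynomial width, they prove that gradient flow converges linearly, with either a smooth activation or ReLU. For smooth activations, they prove the same for GD with an inverse-polynomial learning rate. Their Section A.3 asks whether GD also converges globally with ReLU. The difficulty is that a node with non-vanishing scaling can cross kinks at every step, however wide the network is.

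**Main contributions.** We determine how far their GD theorem extends to ReLU.

1. For every scaling (1) with $\gamma>0$, GD converges linearly to a global minimum at polynomial width. The learning rate is independent of the width, but exponentially small in the other parameters (Theorem 4.1).
2. No inverse-polynomial learning rate gives such a guarantee, even if the rate and the prefactor are weakened by arbitrary polynomials (Theorem 5.1 and Corollary 5.2). The example uses only two non-zero $\tilde\lambda_j$ and the standard Gaussian initialisation.
3. With a bounded number of non-zero $\tilde\lambda_j$, the worst-case number of steps that a wide network needs to reach loss $\varepsilon$ is polynomial in $1/\varepsilon$, where smooth activations need only $\log(1/\varepsilon)$ (Proposition 4.2 and Theorem 5.1).

**Organisation of the paper.** Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 state the upper and lower bounds and sketch their proofs. Section 6 discusses limitations. Complete proofs are in the Supplementary Material.

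**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for the all-ones vector, and $\operatorname{eig}_{\min}$ for the smallest eigenvalue.

## 2 Related work

**Large-width ReLU networks.** For $\gamma=1$, Du et al. (2019) and Oymak & Soltanolkotabi (2020) prove linear convergence of GD with inverse-polynomial learning rates. We use their technique of counting changes of activation. We also use the idea of Caron et al. (2025), the closest earlier work, of bounding the kernel from below by its symmetric part.

**Slow or failed training.** GD can take exponential time to pass saddle points (Du et al., 2017), and wide ReLU networks with small initialisation can converge to spurious stationary points (Boursier & Flammarion, 2025). These obstructions come from small gradients. In our example every iterate satisfies a Polyak–Łojasiewicz inequality with an inverse-polynomial constant, and the delay is caused by discretisation alone.

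**Subgradient methods.** Davis et al. (2020) prove asymptotic guarantees for tame objectives, and Chzhen & Schechtman (2026) obtain rates for semialgebraic ones. Non-convergent or unstable subgradient sequences appear in Daniilidis & Drusvyatskiy (2020), Ríos-Zertuche (2020) and Josz & Lai (2022). Our lower bound is quantitative, and its objective is the training loss of an over-parameterised network started at random.

**Borrowed tools.** Our construction contains a chain of angle-doubling constraints, inspired by Nesterov's Chebyshev–Rosenbrock functions (see Gürbüzbalaban & Overton, 2012). We turn smooth functions into ReLU sums by sampling a ridge representation, following Barron (1993) and Ongie et al. (2020). Proposition 4.2 adapts a homogeneity argument of the kind used by Ji & Telgarsky (2020).

## 3 Problem setup

### 3.1 Statistical model

Let $\sigma(t)=\max(t,0)$, with the convention $\sigma'(t)=1_{\{t>0\}}$. For $x\in\mathbb R^d$ and scalings (1), the network is

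$$f_m(x;W)=\sum_{j=1}^m\sqrt{\lambda_{m,j}}\,a_j\,\sigma\big(w_j^\top x/\sqrt d\big).$$

Only $W=(w_1,\dots,w_m)$ is trained.

### 3.2 Training

Given data $(x_i,y_i)_{i\in[n]}$, let $X$ have rows $x_i^\top$. GD with learning rate $\eta$ is

$$W_{s+1}=W_s-\eta\nabla L_m(W_s),\qquad L_m(W)=\tfrac12\sum_{i}\big(y_i-f_m(x_i;W)\big)^2 .$$

With $D_j=\operatorname{diag}(\sigma'(Xw_j))$, the neural tangent Gram matrix is $\widehat\Theta_m(W)=d^{-1}\sum_j\lambda_{m,j}D_jXX^\top D_j$. We put $\kappa_n=\operatorname{eig}_{\min}(\mathbb E\,\widehat\Theta_m(W_0))$, which depends only on $X$.

### 3.3 Main assumptions

We work throughout under the assumptions of Caron et al. (2025), which imply $\kappa_n>0$.

**Assumption 3.1 (Dataset).** We have $0<\|x_i\|\le1$ and $|y_i|\le C$ for all $i$, and no two inputs are collinear.

**Assumption 3.2 (Initialisation).** The variables $w_{0j}\sim\mathcal N(0,I_d)$ and $a_j\sim\operatorname{Uniform}\{-1,1\}$ are all independent.

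## 4 Global convergence analysis for gradient descent

Our first result gives a positive answer to the question of Caron et al.

**Theorem 4.1 (Global convergence, gradient descent, ReLU).** *Let $\gamma>0$, $\delta\in(0,1)$ and $q=\lceil136n/(\gamma d\kappa_n)\rceil$. Suppose that*

$$m\ge\frac{2^{18}n^4(dC^2+1)}{\gamma^2(d\kappa_n)^4\delta^3},\qquad 0<\eta\le d\,q^{-q-3}.$$

*Then, with probability at least $1-\delta$, the iterates converge to a global minimiser, and*

$$L_m(W_s)\le2e^{-\eta\gamma\kappa_ns/4}L_m(W_0)\quad\text{for all }s\ge0 .$$

**Sketch of the proof.** A single step may increase the loss, so we apply the chain rule over windows of $k$ steps, using averaged activation patterns. This is accurate unless a pre-activation at an end of the window is comparable to the distance it can travel in $k$ steps. At a given time, that happens for at most one of the lengths $k=q,q^2,\dots,q^q$. Averaging over these lengths makes the error of order $1/q$.

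Large learning rates still give a sublinear bound when finitely many nodes have non-vanishing scaling.

**Proposition 4.2.** *Let $\gamma>0$, $\tilde\lambda_j=0$ for $j>k$, and $0<\eta\le d/\|X\|^2$. Fix $S\ge1$ and $\delta\in(0,1)$. For all sufficiently large $m$, with probability at least $1-\delta$,*

$$\min_{s<S}L_m(W_s)\le\frac1{\delta\eta S}\Big(kd+\frac{n(C^2+1)}{\gamma\kappa_n}\Big).$$

## 5 A lower bound for gradient descent

Our main result shows that the learning rate of Proposition 4.2 cannot be combined with the linear rate of Theorem 4.1.

**Theorem 5.1 (Exponentially long stall).** *There is a constant $C_*$ with the following property. For every sufficiently large integer $K$, there are a dataset satisfying Assumption 3.1 with $C=1$ and a scaling (1) with $\tilde\lambda_j=0$ for $j>2$, such that*

$$n,\ d,\ 1/\gamma,\ 1/\kappa_n\le K^{C_*}.$$

*For every $m\ge K^{C_*}$, with probability at least $1/40$, we have $L_m(W_0)\le1$ and, simultaneously for all $\eta\in(0,d/\|X\|^2]$ and all $s\le2^K$:*

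*(a) $L_m(W_s)\ge2^{-9K}$;*

*(b) $\operatorname{eig}_{\min}(\widehat\Theta_m(W_s))\ge\gamma\kappa_n/2$.*

The range of $\eta$ contains the one in the smooth GD theorem of Caron et al. (2025, Theorem 6.1). By their Theorem A.1, gradient flow on the same data, at polynomial width, reaches loss $2^{-9K}$ in time $K^{O(1)}$ with high probability.

**Corollary 5.2.** *Let $\mathsf S=n+d+1/\gamma+1/\kappa_n$. There is $c>0$ such that, for every positive polynomial $\Pi$ and all large $K$, the bound*

$$L_m(W_s)\le\Pi(\mathsf S)\,e^{-\eta s/\Pi(\mathsf S)}L_m(W_0)$$

*fails at $s=2^K$ on the event of Theorem 5.1, for every $\eta\in[\exp(-\mathsf S^c),\,d/\|X\|^2]$.*

*Proof.* For small $c$ we have $\eta\ge2^{-K/2}$. The right-hand side is then at most $K^{O(1)}\exp(-2^{K/2}K^{-O(1)})$, which is less than $2^{-9K}$. ∎

Thus, within the stable range, the largest learning rate that guarantees linear convergence with polynomial constants is $\exp(-\mathsf S^{\Theta(1)})$.

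**Sketch of the proof of Theorem 5.1.** We first build a potential $F$ for which GD on $F^2/2$ stalls. One coordinate slides towards a steep wall, overshoots, and is thrown back. Each slide turns the first of a chain of gears through one revolution, and the throw is too abrupt to undo the turn. Each gear has twice the radius of the previous one, so $O(K)$ gears can count $2^K$ throws. The potential is Lipschitz, yet it grows in proportion to the count. This growth cancels a steady descent in another coordinate. A further coordinate senses the step length and keeps the mechanism disengaged until the loss is small.

We then approximate $F$ by a sum of $K^{O(1)}$ ReLUs and encode each ReLU by two nearly equal inputs. Node 1 and the nodes $j\ge3$ quickly remove every component of the residual but one. Along that component, node 2 performs GD on $F^2/2$, up to small errors.

## 6 Discussion, limitations and further work

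Under asymmetrical scaling, a lower bound on the tangent kernel controls gradient flow, but does not give a polynomial linear rate for ReLU GD at inverse-polynomial learning rates. Adding width does not help.

The example is a worst case, and we have not optimised its exponents. The stall has constant probability and occurs at an exponentially small loss. Proposition 4.2 shows that, with two non-zero $\tilde\lambda_j$, such a small loss is unavoidable. Our $\gamma$ is inverse-polynomial, and we do not know whether the lower bound holds for, say, $\gamma=1/2$. We also leave open whether GD with an inverse-polynomial learning rate always converges eventually at a fixed large width.

---

# Supplementary Material

Appendix A collects standard bounds, and Appendix B proves the results of Section 4. Appendix C constructs the potential, and Appendix D embeds it in a network.

## A Useful bounds and identities

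Removing the factor $1/\sqrt d$ from the model and replacing $(y,\eta)$ by $(\sqrt d\,y,\eta/d)$ leaves the iterates unchanged. We use this normalisation from now on. Write $\lambda_j=\lambda_{m,j}$, $\Theta=\mathbb E[D_1XX^\top D_1]$ at initialisation, and $\kappa=\operatorname{eig}_{\min}(\Theta)=d\kappa_n\le1/2$. Let $r\in\mathbb R^n$ be the labels minus the outputs. A superscript $+$ denotes the next iterate, and $\Delta$ a one-step increment.

The update is $\Delta w_j=\eta a_j\sqrt{\lambda_j}X^\top D_jr$. It changes the output vector of node $j$ by

$$\eta\lambda_jD_j'XX^\top D_jr, \tag{S.1}$$

where the diagonal matrix $D_j'$ holds secant slopes of $\sigma$, which lie in $[0,1]$. In particular,

$$\|\Delta r\|\le\eta\|X\|^2\|r\|\le\eta n\|r\|. \tag{S.2}$$

Call a diagonal matrix with entries in $[0,1]$ *$\varrho$-admissible* for node $j$ if its $i$th entry equals $\sigma'(w_{0j}^\top x_i)$ whenever $|w_{0j}^\top x_i|>\varrho\|x_i\|$. While $w_j$ stays within distance $\varrho$ of $w_{0j}$, the matrices $D_j$, $D'_j$ and their time averages are admissible.

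**Lemma A.1.** *Fix a set of $m'$ nodes and $\varrho>0$. With probability at least $1-\delta$, all $\varrho$-admissible families on this set satisfy*

$$\Big\|\frac1{m'}\sum_jD_j'XX^\top D_j-\Theta\Big\|\le\frac{2n}{\delta}\Big(\varrho+\frac1{\sqrt{m'}}\Big).$$

*Proof.* Let $\pi_i$ be the fraction of these nodes with $|w_{0j}^\top x_i|\le\varrho\|x_i\|$. Its $L^2$ norm is at most $\varrho+1/(2\sqrt{m'})$. Entry $(i,i')$ of the difference is bounded by $\pi_i+\pi_{i'}$ plus the sampling error at initialisation, whose $L^2$ norm is at most $1/(2\sqrt{m'})$. Apply Markov's inequality to the Frobenius norm of these bounds. ∎

**Lemma A.2** (Oymak & Soltanolkotabi, 2020, appendix of the arXiv version). *If the inputs are unit vectors and $\|x_i\pm x_{i'}\|\ge\delta_0$ for $i\ne i'$, then $\operatorname{eig}_{\min}(\Theta)\ge\delta_0/(100n^2)$.*

For general inputs, apply this to their directions and multiply the bound by $\min_i\|x_i\|^2$.

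## B Proofs of the results of Section 4

### B.1 Proof of Theorem 4.1

Put $\varrho=\delta\kappa/(16n)$. We have $\mathbb E\|r_0\|^2\le n(dC^2+1)$ and $\lambda_j\ge\gamma/m$. By Markov's inequality and Lemma A.1, with probability at least $1-\delta$,

$$\|r_0\|^2\le\frac{2n(dC^2+1)}\delta,\qquad \sum_{j>m/2}\lambda_j\bar D_jXX^\top\bar D_j\succeq\frac{\gamma\kappa}4I \tag{S.3}$$

for all $\varrho$-admissible $\bar D_j$. We work on this event.

Split time into blocks of $T=q^{q+1}$ steps, so that $\eta nT\le1/(2q)$. We show by induction that each block multiplies $\|r\|^2$ by at most $1-\eta T\gamma\kappa/4$. Let $r$ be the residual at the start of the current block. By (S.2), throughout this block,

$$\|r_s-r\|\le2\eta nT\|r\|\le\|r\|/q. \tag{S.4}$$

With the induction hypothesis, this gives $\|r_s\|^2\le2e^{-\eta\gamma\kappa s/4}\|r_0\|^2$ up to the end of the block. A node $j>m/2$ has $\lambda_j\le2/m$, so it has moved by at most $18\sqrt{n/m}\,\|r_0\|/(\gamma\kappa)\le\varrho$. Hence (S.3) applies.

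Index the block by $0,\dots,T$. The pre-activation $Z_{ij}(s)=w_{sj}^\top x_i$ moves by at most $\upsilon_j=2\eta\sqrt{n\lambda_j}\|r\|$ per step. For a window $[s,s+k]$, let $\bar D_j$ be the average of $D_j$ over steps $s,\dots,s+k-1$, and define

$$E_{ij}=\sigma(Z_{ij}(s+k))-\sigma(Z_{ij}(s))-(\bar D_j)_{ii}\big(Z_{ij}(s+k)-Z_{ij}(s)\big).$$

Always $|E_{ij}|\le|Z_{ij}(s+k)-Z_{ij}(s)|\le k\upsilon_j$. There are three cases:

- If $|Z_{ij}|>k\upsilon_j$ at an endpoint, no sign change occurs and $E_{ij}=0$.
- If $|Z_{ij}|\le k\upsilon_j/q$ at both endpoints, then $|E_{ij}|\le2k\upsilon_j/q$.
- Otherwise, $|Z_{ij}|\in(k\upsilon_j/q,k\upsilon_j]$ at an endpoint.

The intervals in the last case are disjoint for $k=q,q^2,\dots,q^q$. Let $\mathcal A$ be the operation $\frac1q\sum_k\frac1k\sum_{s=0}^{T-k}$ over these values of $k$. Then $\mathcal A|E_{ij}|\le5T\upsilon_j/q$. With $\Gamma=\eta nT\|r\|^2/q$, it follows that

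$$\mathcal A\sum_{i,j}|r_i|\sqrt{\lambda_j}\,|E_{ij}|\le10\Gamma .$$

By the update rule,

$$r^\top(r_s-r_{s+k})=\eta\sum_j\lambda_j\sum_{t=s}^{s+k-1}r^\top\bar D_jXX^\top D_j(t)\,r_t+\sum_{i,j}r_ia_j\sqrt{\lambda_j}E_{ij}.$$

By (S.3) and (S.4), the first term on the right is at least $\eta k(\gamma\kappa/4-n/q)\|r\|^2$. Since $k\le T/q$, applying $\mathcal A$ gives

$$\mathcal A\,r^\top(r_s-r_{s+k})\ge\eta T\gamma\kappa\|r\|^2/4-12\Gamma.$$

For each $k$, the sum $\frac1k\sum_sr^\top(r_s-r_{s+k})$ gives every one-step increment a weight in $[0,1]$, equal to one with at most $2k$ exceptions. Each increment has size at most $2\eta n\|r\|^2$, so the sum is within $4\Gamma$ of $r^\top(r-r_T)$. Also $\|r_T-r\|^2\le2\Gamma$ by (S.4). Therefore

$$\|r_T\|^2\le(1-\eta T\gamma\kappa/2)\|r\|^2+34\Gamma\le(1-\eta T\gamma\kappa/4)\|r\|^2 .$$

This closes the induction. The iterates converge because $\sum_s\|r_s\|<\infty$. ∎

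### B.2 Proof of Proposition 4.2

Let $u$ be the total output vector of the nodes $j>k$. By (S.2), $\|r_s\|\le2^S\|r_0\|$ for $s\le S$. Hence, as $m\to\infty$, (S.1) and Lemma A.1 with $\varrho=m^{-1/4}$ give $\Delta u=\eta\gamma\Theta r+o(1)$ in probability during these steps. Define

$$\mathcal V=\sum_{j\le k}\|w_j\|^2+(y-u)^\top(\gamma\Theta)^{-1}(y-u).$$

Since $D_jXw_j=\sigma(Xw_j)$ and the first $k$ nodes have total output $y-u-r$,

$$\Delta\mathcal V\le2\eta\,r^\top(y-u-r)-2\eta\,r^\top(y-u)+\eta^2\|X\|^2\|r\|^2+o(1)\le-\eta\|r\|^2+o(1).$$

Thus $2\eta\sum_{s<S}L_m(W_s)\le\mathcal V_0+o(1)$, where $\mathbb E\mathcal V_0\le kd+n(dC^2+1)/(\gamma\kappa)$. The product $\eta L_m$ is unaffected by our normalisation, so Markov's inequality finishes the proof. ∎

## C Secondary lemmas: a potential on which gradient descent stalls

Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $K\to\infty$.

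### C.1 Definition of the potential

Set

$$\mu=K^{-6},\quad P=\mu^{-2},\quad B=\mu^{-3},\quad A=\mu^{-5},\quad J=2K,\quad \ell=16^{-K},\quad R_k=\mu2^k\ell .$$

Fix the following smooth functions, independently of $K$.

- $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.
- $\psi$ is non-decreasing, equals $0$ on $(-\infty,1]$, and equals $2\pi$ on $[2,\infty)$.
- $\varphi$ has compact support, $|\varphi'|\le1$, $\varphi'\ge0$ on $(-\infty,0]$, and $\varphi'=1$ on $[0,5]$.
- $U:\mathbb C^2\to\mathbb R$ has compact support. Whenever $|q'|,|q|\in[\frac12,\frac32]$ and $e=\operatorname{Arg}(q'/q^2)\in[-1,1]$, it equals
$$U(q',q)=\tfrac12e^2+(|q|-1)^2+e-\operatorname{Im}(q'-2q).$$

Note that $\nabla U(1,1)=0$.

The state is $z=(\omega,\xi,\beta,p_1,\dots,p_J)\in\mathbb R^3\times\mathbb C^J=\mathbb R^{d_0}$, where $d_0=4K+3$. Here $\omega$ senses the step length, $\xi$ drives the gears $p_k$, and $\beta$ descends steadily. Put $q_0=\exp(\mathrm i\psi(\xi/\ell))$ and $q_k=1+p_k/R_k$ for $k\in[J]$. With an absolute constant $G$ chosen below, and $\psi=\psi(\xi/\ell)$, define

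$$\begin{aligned}
V_0&=-2\ell\,\chi\Big(\frac{\omega}{30\ell}\Big)\varphi\Big(\frac\xi\ell\Big),\\
V_1&=R_0\,\chi\Big(\frac\omega{2G\ell}\Big)\chi\Big(\frac{\xi}{G\ell}\Big)\big[U(q_0,q_1)-\psi+\sin\psi\big],\\
V_k&=R_{k-1}\,\chi\Big(\frac{\omega}{2^kG\ell}\Big)U(q_{k-1},q_k)\qquad(2\le k\le J),
\end{aligned}$$

and

$$F(z)=A\sigma(\omega)-B\omega+|\xi|+A\sigma\Big(\xi+\frac\omega A-3\ell\Big)+\mu\|p\|_1+\frac{\sqrt\mu}4\beta+\sum_{k=0}^JV_k .$$

Norms of $p$ refer to its real coordinates. The function $F$ is $O(A)$-Lipschitz. Let $g$ be its gradient, using left derivatives of $\sigma$ and $|\cdot|$ at zero. Accordingly, $\operatorname{sgn}0=-1$.

### C.2 Lemma on the dynamics

**Lemma C.1.** *Let $K$ be large, $3^{-K}\le\alpha\le A^{-6}$ and $S\le2^K$. Let $(z_s,\rho_s)_{s\le S}$ satisfy $\|z_0\|\le K$ and $\rho_0\in[A^4,3A^4]$. With $h_s=\alpha\rho_s$, suppose that at each step*

$$\|\Delta z+h\,g(z)\|\le\mu^2h,\qquad|\Delta\rho-\Delta F(z)|\le\mu^2h. \tag{S.5}$$

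*Then $\rho_s\ge\ell$ and $\|z_s\|\le A^6$ for all $s\le S$, and $\sum_{s\le S}h_s\le A^5$.*

*Proof.* **Step 1: the coordinates $\omega$ and $\xi$.** We have $|\Delta\rho|=O(A^2h)=O(A^{-4}\rho)$. So $h$ stays positive and varies by a factor $1+o(1)$ over any $A^3$ steps.

Call a step a *kick* if it starts with $\xi+\omega/A>3\ell$. For $k\ge1$, the derivatives of $V_k$ are $O(\mu)$ in $\omega$ and $\xi$, and $O(1)$ in $p$. Hence

$$\begin{aligned}
\Delta\omega&=h\big(B-A1_{\{\omega>0\}}+O(1)\big),\\
\Delta\xi&=h\big(-\operatorname{sgn}\xi+2\chi(\omega/30\ell)\varphi'(\xi/\ell)-A1_{\rm kick}+o(1)\big).
\end{aligned} \tag{S.6}$$

Split time into windows of $P=A/B$ steps. In statements about a window, $h$ means its initial value. Every step of $\omega$ has length at least $Bh/2$. A leftward step that follows a rightward one is followed by at least $P/2$ rightward steps. So $\omega$ has at most six monotone runs in a window, and for every $t>0$,

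$$\#\{\text{steps in the window with }|\omega|\le t\}\le C_0\Big(1+\frac t{Bh}\Big), \tag{S.7}$$

with $C_0$ independent of $G$. Define

$$H=Ah/\ell,\qquad H_1=\max(1000,1200C_0),\qquad G=4H_1 .$$

**Step 2: estimates over a window.** We use the following fact, which is immediate by induction. If $t_{s+1}\le\max(t_s-a_s,c)+b_s$ with $a_s,b_s\ge0$, then

$$t_{\rm end}\le\max\Big(t_{\rm start}-\sum a_s,\,c\Big)+\sum b_s .$$

Suppose that a window starts with $H\ge H_1$. By (S.7), $|\omega|\le60\ell$ on at most $P/10$ of its steps. Apply the fact to $\xi$, with $a_s=h_s$, $c=2h$ and $b_s=h_s(2\cdot1_{\{|\omega|\le60\ell\}}+o(1))$. This gives

$$\xi_{\rm end}\le\max(\xi_{\rm start}-Ph/2,\ Ph/2). \tag{S.8}$$

Next suppose that the window starts either with $h\ge2^J\ell$, or with

$$\|p\|_\infty\le\mu Ph,\qquad\xi\le Ph. \tag{S.9}$$

We claim that, for each $k\ge1$, the sum of $\|\nabla_pV_k\|$ over the window is $O(1)$. By (S.7), this gradient is non-zero on $O(1+2^k\ell/(Bh))$ steps, which settles the case $h\ge2^J\ell$.

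Under (S.9), we have $\|p\|_\infty=O(Ph)$ and $\xi\le5Ph$ throughout the window. Since $\nabla U(1,1)=0$, we get $\|\nabla_pV_k\|=O(\min(1,Ph/R_k))$ for $k\ge2$, and also for $k=1$ if $5Ph\le\ell$. The sum is then $O(1+P/(\mu B))=O(1)$. If $k=1$ and $5Ph>\ell$, only $O(1)$ steps contribute. This proves the claim.

Now apply the fact to the absolute value of each coordinate of $p$, with $a_s=\mu h_s$ and $c=2\mu h$. A coordinate occurs in at most two $V_k$, and $\mu^2P=1$, so $\sum b_s=O(h)=o(\mu Ph)$. Therefore

$$\|p_{\rm end}\|_\infty\le\max(\|p_{\rm start}\|_\infty-\mu Ph/2,\ \mu Ph/2). \tag{S.10}$$

**Step 3: capture and descent.** As long as $\sum h_s=O(A)$, we have $\rho=(1+o(1))\rho_0$, and hence $h\ge2^J\ell$ and $H\ge H_1$. Consider the conditions

$$|\omega|\le2Ah,\qquad\xi\ge-2Ah. \tag{S.11}$$

By (S.6), the first is reached before $\sum h_s$ exceeds $1$, and at that time $|\xi|=O(A)$. It then holds forever, because $A|\Delta h|=o(h)$. From then on, a kick starts at $\xi>-2h$ and ends above $-(A+6)h$. Any other step ends above $-4h$ if $\xi>0$, and moves right by at least $h/2$ if $\xi\le0$. So the second condition is reached while $\sum h_s=O(A)$, and it also holds forever. By (S.8) and (S.10), condition (S.9) is reached as well while $\sum h_s=O(A)$.

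The same two estimates preserve (S.9) at window endpoints, up to and including the first endpoint $s_*$ at which $H<H_1$. During this period, the coordinates other than $\beta$ have norm $O(Ah)$, so $F-\sqrt\mu\beta/4=F(0)+o(\rho)$. At every step,

$$\Delta(\sqrt\mu\beta/4)=-(1+o(1))\mu h/16. \tag{S.12}$$

Summing the second inequality of (S.5) gives $\sum h_s=O(\rho_0/\mu)$ up to time $\min(s_*,S)$. Steps 4 and 5 treat the times after $s_*$, if there are any.

**Step 4: the gears stay engaged.** Suppose that $9\le H\le2H_1$ has held since time $s_*$. Then $h/R_0=O(\mu^4)$. By (S.6) and (S.11), $|\omega|\le G\ell$ and $-G\ell\le\xi\le4\ell$. So all cutoffs $\chi$ in $V_1,\dots,V_J$ equal one. Each kick starts in $[2\ell,4\ell]$ and ends below $\ell$.

Let $\nu$ count the kicks since $s_*$, and put $\vartheta_0=2\pi\nu+\psi(\xi/\ell)$. A kick leaves $\vartheta_0$ unchanged, so at every step

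$$|R_0\Delta\vartheta_0|\le4\|\psi'\|_\infty\,\mu h .$$

For $k\ge1$, let $\vartheta_k$ be the argument of $q_k$, continued along the trajectory from its value near zero at $s_*$. Put $e_k=\vartheta_{k-1}-2\vartheta_k$ and $C_1=3+2\|\psi'\|_\infty$. We claim that

$$\big||q_k|-1\big|\le3\mu,\qquad|e_k|\le\bar e_k:=C_1\mu\big(J(J+1)-k(k-1)\big). \tag{S.13}$$

At $s_*$ this follows from (S.9), which gives $\vartheta_0=0$ and $|q_k-1|=O(\mu^3)$. Whenever (S.13) holds, the last two terms in the formula for $U$ telescope, and

$$\sum_{k=1}^JV_k=2\pi R_0\nu+\sum_{k=1}^JR_{k-1}\Big[\tfrac12e_k^2+(|q_k|-1)^2\Big]-R_J(\vartheta_J-\operatorname{Im}q_J). \tag{S.14}$$

At most $2^K$ steps have elapsed, so the last term has gradient $O(|p_J|/R_J)=O(2^{-K})$. With $e_{J+1}=0$, differentiation gives

$$\Delta p_k=h\,\frac{q_k}{|q_k|}\Big(1-|q_k|+\mathrm i\,\frac{e_k-e_{k+1}}{|q_k|}\Big)+h\varepsilon_k,\qquad|\varepsilon_k|\le2\mu .$$

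In particular $|\Delta p_k|=O(J^2\mu h)$. In polar coordinates,

$$R_k\Delta|q_k|=h(1-|q_k|+\varepsilon_k'),\qquad R_k\Delta\vartheta_k=h(e_k-e_{k+1}+\varepsilon_k''),$$

with $|\varepsilon'_k|,|\varepsilon''_k|\le3\mu$. The first equation preserves the radial bound. With the convention $e_0=e_1$, the second gives

$$e_k^+=e_k+\frac h{R_{k-1}}\big(e_{k-1}-2e_k+e_{k+1}+\varepsilon_k'''\big),\qquad|\varepsilon_k'''|\le2C_1\mu .$$

The right-hand side is non-decreasing in each of $e_{k-1},e_k,e_{k+1}$. The sequence $\bar e$ has second difference $-2C_1\mu$, with $\bar e_0=\bar e_1$ and $\bar e_{J+1}=0$. Hence $|e_k^+|\le\bar e_k$, which proves (S.13).

**Step 5: the count offsets the descent.** Split the time after $s_*$ into blocks of $T=A^3$ steps. We show that every block starts with $9.5\le H\le1.5H_1$. The first one does. If a block does, then $9\le H\le2H_1$ throughout it, and Step 4 applies.

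The term $\mu\|p\|_1$ and the terms of (S.14) other than $2\pi R_0\nu$ change by $O(J^5\mu^2h)=o(\mu h)$ per step. The terms of $F$ that depend only on $(\omega,\xi)$ change by $O(A^2h)=o(\mu hT)$ over the whole block. If the block contains $\nu'$ kicks, then (S.5) and (S.12) give

$$\rho_{\rm end}-\rho_{\rm start}=\mu hT\Big(\frac{2\pi}H\cdot\frac{A\nu'}T-\frac1{16}+o(1)\Big).$$

The coordinate $\xi$ stays in an interval of length $o(Th)$, so summing (S.6) gives $A\nu'/T\le3+o(1)$. Hence $\rho$ decreases over a block that starts with $H\ge H_1$.

If instead the block starts with $H\le10$, then $\chi(\omega/30\ell)=1$ throughout it, and $-\operatorname{sgn}\xi+2\varphi'(\xi/\ell)\ge1$. So $A\nu'/T\ge1-o(1)$, and $\rho$ increases. Since $H$ changes by a factor $1+o(1)$ per block, the next block starts in the required range.

We have shown that $H\ge9$ at all times, so $\rho=H\ell/(A\alpha)\ge\ell$. The steps after $s_*$ add $O(2^K\ell)$ to $\sum h_s$. Hence $\sum h_s=O(A^4/\mu)\le A^5$, and $\|z_s\|\le K+O(A^5/\mu)\le A^6$. ∎

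### C.3 Lemma on approximation by ReLUs

**Lemma C.2.** *Let $\theta_0=\mathbf 1/\sqrt{d_0}$. There are $N\le Q\le K^{O(1)}$, unit vectors $\theta_1,\dots,\theta_N\in\mathbb R^{d_0}$, and $b,c\in[-Q,Q]^N$ such that:*

*(a) $\sum_ic_i=0$ and $\|c\|\ge1$;*

*(b) $\theta_i^\top\theta_0\ge1/Q$ for all $i$, and $\|\theta_i\pm\theta_{i'}\|\ge1/Q$ for $0\le i<i'\le N$;*

*(c) on the ball $\|z\|\le2A^6$, the functions*

$$\hat F(z)=\sum_{i=1}^Nc_i\sigma(\theta_i^\top z-b_i),\qquad\hat g(z)=\sum_{i=1}^Nc_i\sigma'(\theta_i^\top z-b_i)\theta_i$$

*satisfy $\|\hat g-g\|\le A^{-2}$, and $\hat F-F$ is $A^{-2}$-Lipschitz.*

*Proof.* Each $V_k$ has the form $R\,V(z'/R)$, where $R\le1$ and $z'$ consists of $a\in\{2,\dots,5\}$ coordinates. The function $V$ is supported in a ball of radius $O(1/\mu)$, and its derivatives of each fixed order are $O(1)$. Fourier inversion in polar coordinates gives

$$V(z')=\mathbb E\,\Phi_\theta(\theta^\top z'),\qquad\Phi_\theta(t)=\text{const}\cdot\int_{\mathbb R}|\tau|^{a-1}\hat V(\tau\theta)e^{\mathrm i\tau t}\,d\tau,$$

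with $\theta$ uniform on the sphere of $\mathbb R^a$. The Riemann–Lebesgue lemma gives $\Phi_\theta'(-\infty)=0$. Two integrations by parts give $|\Phi_\theta''(t)|\le K^{O(1)}/(1+t^2)$. So, for an independent standard Cauchy variable $b$,

$$\nabla V(z')=\mathbb E\big[\pi(1+b^2)\Phi''_\theta(b)\,\sigma'(\theta^\top z'-b)\,\theta\big],$$

and the integrand is bounded by $K^{O(1)}$.

Replace the expectation by an average of $N_0$ independent samples. As $z'$ varies, the $N_0$ indicators take $O(N_0^a)$ joint values. Symmetrisation and the maximal inequality for finite classes therefore bound the expected uniform error by $K^{O(1)}\sqrt{\log N_0/N_0}$. Restoring the scale $R$ only multiplies the offsets by $R$. For a suitable $N_0=K^{O(1)}$, with probability at least $0.9$, we obtain a ReLU sum whose difference from $\sum_kV_k$ is $A^{-2}$-Lipschitz.

By a union bound, with probability at least $0.9$, all offsets are at most $K^{O(1)}$ in size and all sampled directions are $K^{-O(1)}$-separated, up to sign, from each other, from $\theta_0^\perp$, from $\theta_0$, and from the fixed directions used below. Fix a sample with all these properties.

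Use $\sigma(t)=\sigma(-t)+t$ to give each sampled direction a positive inner product with $\theta_0$. Copy the kinks of $F$ exactly, using $|t|=2\sigma(t)-t$. What remains is an affine function with polynomially bounded gradient. On $\|z\|\le3A^6$, it equals, up to a constant, a combination of the units $\sigma(\theta^\top z+3A^6)$, where $\theta$ runs over the normalised columns of $I+\mathbf 1\mathbf 1^\top$. Finally, add a multiple of $\sigma(\beta-3A^6)$, which vanishes on that ball, to make $\sum c_i=0$.

All fixed directions are $K^{-O(1)}$-separated, and all coefficients are polynomially bounded. This gives (a), (b) and the Lipschitz bound. The gradient bound follows because $g(z)$ and $\hat g(z)$ are the limits of the true gradients at $z-t\mathbf 1$ as $t\downarrow0$. ∎

## D Proof of Theorem 5.1

### D.1 The dataset and the scaling

We use the normalisation of Appendix A, and rescale the data at the end. With the objects of Lemma C.2, set

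$$n=2N+2,\quad d=d_0+N+2,\quad Y=100Q\sqrt{Nd},\quad\tau=\frac1{NYK^4},\quad\epsilon=K^{-C'}.$$

We write $O^*(t)$ for a quantity bounded by $K^{O(1)}t$, with an exponent independent of $C'$. We first fix $C'$ large enough for the finitely many comparisons below, and then take $K$ large. Let

$$\gamma=\epsilon^{12},\qquad\tilde\lambda_2=\epsilon^{14}/(1-\gamma),\qquad\tilde\lambda_1=1-\tilde\lambda_2,\qquad m\ge\epsilon^{-100}.$$

Thus $\lambda_2=\epsilon^{14}+\gamma/m$ and $1/2\le\lambda_1\le1-\gamma$.

Write $\mathbb R^d=\mathbb R^{d_0}\times\mathbb R\times\mathbb R^N\times\mathbb R$, and let $\mathbf e,\mathbf e'$ be the unit vectors of the second and fourth factors. Let $\zeta_i$ be the projection of the $i$th coordinate vector of $\mathbb R^N$ onto $c^\perp$. The inputs are, for $i\in[N]$,

$$x_i=\tau(\theta_i,-\epsilon^5b_i,0,0),\qquad x_{N+i}=x_i+\tau\epsilon^4(0,-1,\zeta_i,0),$$

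$$x_{n-1}=x^\circ=(\theta_0,0,0,0),\qquad x_n=\gamma\mathbf e+\sqrt{1-\gamma^2}\,\mathbf e'.$$

Then $1\le\|X\|^2\le2$. The vector $v=(c,-c,0,0)\in\mathbb R^n$ satisfies $X^\top v=0$.

A bar sets the entries indexed by the last data point to zero. The labels are

$$\bar y=Y\bar Xx^\circ+\epsilon^7\tau\big(2A^4-\hat F(0)\big)\frac v{\|v\|^2},\qquad y_n=-\frac1{2\gamma}.$$

The first $n-1$ entries of $Y\bar Xx^\circ$ are at least $\tau Y/Q$. The input $x^\circ$ will make node 1 active on these $n-1$ points. The input $x_n$ will give node 2 a large $\mathbf e$-coordinate, which then acts as a bias.

### D.2 The kernel

We have $\Theta_{ii'}=x_i^\top x_{i'}(\pi-\angle(x_i,x_{i'}))/(2\pi)$. So $\Theta$ is within $O^*(\epsilon^4)$ of the matrix $\Theta^0$ obtained at $\epsilon=0$, where the two points of each pair coincide. Consequently,

$$\|\Theta v\|=O^*(\epsilon^4),\qquad\Theta_{nn}=\tfrac12,\qquad\Theta_{in}=\tfrac\gamma4x_i^\top\mathbf e+O(\gamma^2)\quad(i<n). \tag{S.15}$$

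The input directions are separated, up to sign, by at least $\epsilon^4/2$. Hence $1/\kappa=O^*(\epsilon^{-4})$ by Lemma A.2.

Put $M=\lambda_1\bar X\bar X^\top+\gamma\Theta$. Then $0\preceq\eta M\preceq I$ for $\eta\le1/\|X\|^2$. We claim that, for some $\kappa_0\le1$ with $1/\kappa_0=O^*(1)$,

$$t^\top Mt\ge\gamma\kappa_0\|t\|^2\qquad\text{for all }t\perp v. \tag{S.16}$$

Write $t=(t',-t',0,0)+t''$, where $t''$ is constant on each pair. Then $t'\perp c$. If $\|t''\|\ge\|t\|/4$, use $t^\top\Theta^0t=t''^\top\Theta^0t''$ and apply Lemma A.2 to the $N+2$ distinct inputs at $\epsilon=0$. Otherwise, the $\mathbb R^N$-component of $\bar X^\top t$ has norm at least $\tau\epsilon^4(\|t'\|-\|t''\|)\ge\tau\epsilon^4\|t\|/3$. In that case $t^\top Mt\ge\gamma\|t\|^2$. This proves (S.16).

### D.3 The initialisation event

Let $u$ be the total output vector of the nodes $j\ge3$. The conditions

$$a_1=1,\quad a_2=-1,\quad w_{01}^\top x^\circ\ge\tfrac1K,\quad w_{01}^\top\mathbf e'\le-\tfrac1K,\quad w_{02}^\top\mathbf e'\ge\tfrac1K$$

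hold with probability $1/32-o(1)$. The following hold with probability $1-o(1)$, the first two by Chebyshev's inequality:

- $\|w_{01}\|,\|w_{02}\|\le2\sqrt d$, and the $\mathbb R^{d_0}$-component of $w_{02}$ has norm at most $K/2$.
- $\|u_0\|=O^*(\epsilon^6)$ and $|v^\top u_0|=O^*(\epsilon^{10})$.
- The conclusion of Lemma A.1 holds for the nodes $j\ge3$, with $\varrho=m^{-1/4}$ and $\delta=1/K$.

We work on the intersection, which has probability at least $1/40$ and does not depend on $\eta$. On it, $\|r_0\|=(1+o(1))/(2\gamma)$. As long as

$$\textstyle\sum_s\eta\|r_s\|\le\epsilon^{-25}, \tag{S.17}$$

the nodes $j\ge3$ move by at most $m^{-1/4}$. Their Gram matrix is then within $\gamma^3$ of $\gamma\Theta$, which gives part (b) of the theorem, and

$$\Delta u=\eta\gamma\Theta r+O(\eta\gamma^3\|r\|). \tag{S.18}$$

If $\eta\|X\|^2\le2^{-K}$, then (S.2) gives $\|r_0\|/4\le\|r_s\|\le3\|r_0\|$ for $s\le2^K$, and (S.17) holds. This is all we need in that case. Assume from now on that $2^{-K}<\eta\|X\|^2\le1$.

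### D.4 The preparation phase

Let $s_0=\lceil K/\eta\rceil$ and $s_1=\lceil K/(\eta\gamma\kappa_0)\rceil$, so that $\eta s_1=O^*(\epsilon^{-12})$. We argue by induction on $s\le s_1$, with hypotheses (S.17) and

$$\Sigma_s:=\sum_{t<s}\eta\|\bar r_t\|\le\epsilon^{-13/2}.$$

**The last data point.** The $\mathbf e$-coordinate of node 1 is $O(\epsilon^{-7})$. So node 1 stays inactive on $x_n$, and its $\mathbf e'$-coordinate never moves. Let $r^{(n)}$ be the last entry of $r$. While node 2 is active on $x_n$, (S.1), (S.15) and (S.18) give

$$\Delta r^{(n)}=-\eta\gamma\big(\tfrac12+O(\epsilon^2)\big)r^{(n)}+O^*(\eta\gamma^2\|\bar r\|).$$

Thus $r^{(n)}$ is a negative, geometrically decaying sequence plus an error, and the error contributes $O^*(\gamma\Sigma_s)=O^*(\epsilon^5)$ to $\sum\eta|r^{(n)}|$. It follows that

$$\sum_{t<s}\eta|r_t^{(n)}|\le2\gamma^{-2},\qquad\sum_{t<s}\eta r_t^{(n)}\le O^*(\epsilon^5), \tag{S.19}$$

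and at $s=s_1$ the second sum equals $-\gamma^{-2}(1+O^*(\epsilon^2))$.

**Node 2.** The first $n-1$ points move node 2 along a path of length $O(\epsilon^7\Sigma_s)=O(\epsilon^{1/2})$. By (S.19), its $\mathbf e'$-coordinate stays above $1/(2K)$, and its $\mathbf e$-coordinate stays in $[-O^*(1),3\epsilon^{-5}]$. So it does remain active on $x_n$. At time $s_1$,

$$\varsigma:=\epsilon^5w_2^\top\mathbf e=1+O^*(\epsilon^2). \tag{S.20}$$

On the first $n-1$ points, its output is $O^*(\epsilon^7)$ throughout the phase. Since $\|\bar X\mathbf e\|=O^*(\epsilon^4)$, this output has total variation $O^*(\epsilon^6)$.

**The nodes $j\ge3$.** By (S.15) and (S.18),

$$\Delta\bar u=\eta\gamma\bar\Theta\bar r+\tfrac14\eta\gamma^2r^{(n)}\bar X\mathbf e+O^*(\eta\gamma^3\|r\|). \tag{S.21}$$

Summing, and using $v^\top\bar X=0$, we get $\|\bar u\|=O^*(\epsilon^4)$ and $|v^\top u|=O^*(\epsilon^9)$. With $\tilde w=\sqrt{\lambda_1}w_1$, it follows that

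$$\bar r=Y\bar Xx^\circ-\sigma(\bar X\tilde w)+O^*(\epsilon^4). \tag{S.22}$$

**Node 1 before $s_0$.** By (S.22),

$$\tilde w^+-Yx^\circ=(I-\eta\lambda_1\bar X^\top D_1\bar X)(\tilde w-Yx^\circ)+O^*(\eta\epsilon^4).$$

So $\|\tilde w-Yx^\circ\|\le2Y$ and $\Sigma_s=O^*(1)$ for $s\le s_0$. While node 1 is active on $x^\circ$, we have $\bar X^\top D_1\bar X=x^\circ x^{\circ\top}+O(N\tau^2)$.

Compare with the error-free iteration that uses the matrix $x^\circ x^{\circ\top}$. It raises the $x^\circ$-coordinate monotonically to within $Ye^{-K/2}$ of $Y$, and fixes the orthogonal component. The two iterations differ by $O(KN\tau^2Y)+O^*(\epsilon^4)\le\tau/2$. Hence node 1 stays active on $x^\circ$, and at time $s_0$,

$$\|\bar X(\tilde w-Yx^\circ)\|\le10\tau\sqrt{Nd}=\frac{\tau Y}{10Q}.$$

So node 1 is then active on all of the first $n-1$ points, and $\|\bar r_{s_0}\|\le\tau Y/(5Q)$. By (S.21), we can also write $\bar r_{s_0}=\bar Xw^*+O^*(\epsilon^6)$ with $\|w^*\|=O^*(1)$.

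**Node 1 after $s_0$.** If node 1 is active on these points, then by (S.22)

$$\bar X\tilde w^+=Y\bar Xx^\circ-(I-\eta\lambda_1\bar X\bar X^\top)\bar r+O^*(\epsilon^4). \tag{S.23}$$

It therefore stays active while $\|\bar r\|\le\tau Y/(2Q)$. During that time,

$$\bar r^+=(I-\eta\bar M)\bar r-\tfrac14\eta\gamma^2r^{(n)}\bar X\mathbf e+\mathrm{err},\qquad\sum\|\mathrm{err}\|=O^*(\epsilon^6).$$

The forcing terms have total norm $O^*(\epsilon^4)$, so the bound on $\|\bar r\|$ persists. Since $\bar X\bar X^\top\preceq2\bar M$ and $0\preceq\eta\bar M\preceq I$,

$$\|(I-\eta\bar M)^k\bar X\|^2\le\frac2{\eta(2k+1)}.$$

Unroll the recursion, using this bound on the terms in the range of $\bar X$ and non-expansiveness on the others. With (S.19), this gives

$$\Sigma_{s+1}=O^*\big(\sqrt{\eta s_1}+\eta s_1\epsilon^6\big)=O^*(\epsilon^{-6}).$$

This and (S.19) imply both induction hypotheses at the next step.

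**The state at $s_1$.** Let $z$ be the $\mathbb R^{d_0}$-component of $w_2$ divided by $\varsigma$, and put

$$\rho=\frac{v^\top r}{\tau\sqrt{\lambda_2}} .$$

After $s_0$, node 1 contributes nothing to $v^\top r$. Hence $|v^\top r|=O^*(\epsilon^7)$ on $[s_0,s_1]$.

Suppose that (S.20) holds, $\|z\|\le2A^6$, and the $\mathbb R^N$-component of $w_2$ is $O^*(1)$. Then $w_2^\top x_{N+i}\le\tau(O^*(1)-\varsigma/\epsilon)<0$ and $w_2^\top x_i=\tau\varsigma(\theta_i^\top z-b_i)$. Therefore

$$\rho=\frac{\epsilon^7}{\sqrt{\lambda_2}}\big(2A^4-\hat F(0)\big)+\varsigma\hat F(z)-\frac{v^\top u}{\tau\sqrt{\lambda_2}} . \tag{S.24}$$

At time $s_1$ we have $\|z\|\le K$, so $\rho=2A^4+O(AK)\in[A^4,3A^4]$.

Let $r^\perp$ be the projection of $r$ onto $v^\perp$. After $s_0$, as long as node 1 keeps its activation pattern and (S.17) holds,

$$r^+=(I-\eta M)r+O(\eta\epsilon^{14}\|r\|). \tag{S.25}$$

With (S.16) and $\|Mv\|=O^*(\epsilon^{16})$, this yields

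$$\begin{aligned}
\|(r^+)^\perp\|&\le(1-\eta\gamma\kappa_0/2)\|r^\perp\|+O^*(\eta\epsilon^{14})|v^\top r|,\\
|v^\top\Delta r|&=O^*(\eta\epsilon^{14})\|r\|.
\end{aligned} \tag{S.26}$$

So at time $s_1$ we have $\|r^\perp\|\le e^{-K/3}/\gamma+O^*(\epsilon^9)$. In particular,

$$\|r^\perp\|\le\epsilon\,v^\top r. \tag{S.27}$$

### D.5 The simulation phase

Put $\alpha=\eta\lambda_2\tau^2/\|v\|^2\in[3^{-K},A^{-6}]$ and $h=\alpha\rho$. We show by induction that the following persist for $2^K$ steps after $s_1$: the activation pattern of node 1, the bounds (S.17), (S.20), (S.22) and (S.27), and the hypothesis (S.5) for $(z,\rho)$.

Lemma C.1, applied to the steps taken so far, gives $\|z\|\le A^6$ and $\sum h\le A^5$. Hence $\rho=O^*(1)$. By (S.27),

$$r=\tau\sqrt{\lambda_2}\,\rho\,\big(v/\|v\|^2+O(\epsilon)\big).$$

So $\|r\|=O^*(\epsilon^7)$ and $\eta\|r\|=O^*(\epsilon^{-7}h)$, and this phase adds only $O^*(\epsilon^{-7})$ to $\sum\eta\|r\|$. This preserves (S.17), keeps node 1 inactive on $x_n$, and changes $u$ by $O^*(\epsilon^5)$. By (S.23), node 1 stays active on the other points. The inequalities (S.26) preserve (S.27), because $\gamma\kappa_0/2$ exceeds any $O^*(\epsilon^{13})$ term.

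Node 2 is inactive on the points $x_{N+i}$, so its $\mathbb R^N$-component is fixed. Its $\mathbb R^{d_0}$-component moves by $-h\hat g(z)+O^*(\epsilon h)$, and $\Delta\varsigma=O^*(\epsilon^5h)$. Hence (S.20) and (S.22) persist, $\|z^+\|\le2A^6$, and

$$\Delta z=-h\hat g(z)+O^*(\epsilon h).$$

By (S.15) and (S.18), $|v^\top\Delta u|=O^*(\gamma\epsilon^4\eta\|r\|)=O^*(\epsilon^9h)$. So (S.24) gives

$$\Delta\rho=\Delta\hat F(z)+O^*(\epsilon h).$$

By Lemma C.2(c), replacing $(\hat g,\hat F)$ by $(g,F)$ in these two equations costs $O(h/A)$. Since $O(1/A)+O^*(\epsilon)\le\mu^2$, condition (S.5) holds at this step. This closes the induction.

### D.6 Conclusion

For $s_1\le s\le s_1+2^K$, Lemma C.1 gives

$$\|r_s\|\ge\frac{v^\top r_s}{\|v\|}\ge\frac{\epsilon^7\tau\,16^{-K}}{\|v\|}.$$

For $s_0\le s\le s_1$, (S.25) and $\eta s_1\epsilon^{14}=o(1)$ give $\|r_s\|\ge\|r_{s_1}\|/2$. For $s\le s_0$, we have $|r_s^{(n)}|\ge1$. So, for every admissible $\eta$ and all $s\le2^K$, the loss is at least $2^{-8K}K^{-O(1)}$ and (S.17) holds.

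Finally, return to the model of Section 3, with inputs $\gamma x_i$, labels $\gamma y_i/\sqrt d$ and learning rate $\eta d/\gamma^2$. The iterates are unchanged, while the loss and the kernels are multiplied by $\gamma^2/d$. The labels now lie in $[-1,1]$, the initial loss is at most $1$, and the learning rates cover exactly the range in the theorem. The quantities $n$, $d$, $1/\gamma$, $1/\kappa_n$ and $\epsilon^{-100}$ are polynomial in $K$. For large $K$, the loss is at least $2^{-9K}$ for all $s\le2^K$, which is (a). Part (b) was shown in Section D.3 to follow from (S.17). ∎
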